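# The Range of Finite-Depth Policy Sensitivity: A Sharp Exponent 5/4 at Typical Reference Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Shishika and Wang use a finite-depth estimate of policy sensitivity to initialize fine-tuning after another agent changes its behavior. We determine how large a change such an initialization can absorb. We assume a scalar behavioral parameter in $[0,1]$, a return whose first four derivatives are bounded by one, and a branch of local optima with curvature at least $m$ on the whole interval. A prediction succeeds if it lies within $m/2$ of the target optimum, from where exact gradient ascent converges.

At the worst reference environment, direct transfer and first-order sensitivity both absorb only changes of order $m^2$. Outside an arbitrarily small fixed fraction of references, direct transfer absorbs order $m^{3/2}$ and exact first-order sensitivity absorbs order $m^{5/4}$, in every dimension. An explicit game with $O(m^{-1/4})$ policy parameters shows that both exponents are sharp. It also shows that no predictor of fixed higher order improves on $5/4$, even when more derivatives are bounded.

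With exact boundary values, discount factor $\gamma$ and truncation error at most $\eta\le\gamma^{\mathcal T}$, the best such guarantee for fixed-order rules of depth $\mathcal T$ has order $\min\{m^{5/4},\max\{m^{3/2},m^{5/2}/\eta\}\}$. Their initialization attains it when $\eta\le m/2$, and direct transfer attains it otherwise.

## I. Introduction

A policy trained against one opponent is a natural starting point against a similar one. Shi, Shishika and Wang [1] improve this starting point by moving it along the derivative of the locally optimal policy with respect to the opponent's behavioral parameter. They approximate the derivative by propagating through a finite number of stages, and they bound the truncation error. In their experiments, the correction outperforms direct transfer.

Their analysis concerns the derivative itself. It leaves open how large a behavioral change the correction can absorb, and whether higher-order sensitivities or a better use of the same depth would absorb more. The governing quantity is the curvature $m$ of the return at the optimum, which appears in the denominator of their error bound. We find the exact dependence on $m$.

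*Literature review:* Sensitivity-based initialization is the tangent predictor of numerical continuation [2]. For convex parametric problems, piecewise constant approximations with objective error $\varepsilon$ use $O(\varepsilon^{-1/2})$ pieces under suitable regularity [3], [4]. Liu and Grigas [5] analyze Euler and trapezoid schemes, and their Euler analysis charges squared step lengths against the change in an objective. The same kind of amortization gives our upper bound on the error of direct transfer, which we do not regard as new. Dong, Grigas and Gupta [6] obtain rates for polynomial approximations in terms of the smoothness of the solution path. Pan et al. [7] bound the memory needed for warm starts in convex problems. For some interior-point methods, each additional predictor order improves the complexity bound [8]. We know of no earlier result giving the exponent $5/4$, or showing that higher orders cannot improve it.

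Several of our tools have precedents. Lemma 1 is a case of the "$2n+1$ theorem" of variational perturbation theory [9]. Lemma 2 uses the Heinz trick from elliptic regularity [10]. Bounding a third derivative through concavity and a fourth derivative follows Nesterov [11]. The frequency-doubling part of our main example is modeled on his Chebyshev–Rosenbrock function [12].

***Contributions.*** Under the smoothness and curvature conditions of Assumption 1, we prove the following.

(i) *Guarantees at most references.* The return loss of the exact first-order predictor is $O(\Delta^4/m^2)$ for a change $\Delta$, compared with the pointwise bound $O(\Delta^4/m^5)$. This gives range of order $m^{5/4}$.

(ii) *A barrier for higher orders.* In one explicit game, every predictor that linearly combines a fixed number of vectors has range $O(m^{5/4})$ at every reference.

(iii) *The value of depth.* We match upper and lower bounds for fixed-order rules that see rewards from stage $\mathcal T$ onward only through the reference policy and its exact value function.

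## II. Problem Formulation

### A. Parameterized Interactive-Agent MDP

We use the model of [1] and call each instance a *game*. A learner follows $\pi_\theta$, with $\theta\in\mathbb R^d$. The other agent follows $\psi(\cdot\,;\kappa)$, with $\kappa\in[0,1]$, and thereby induces a transition kernel $P_\kappa$. The expected return is
$$J(\theta;\kappa)=\mathbb E\sum_{t=0}^{H-1}\gamma^t r_t .$$
Write $D^jJ$ for the $j$th derivative in $(\theta,\kappa)$, viewed as a multilinear form. Norms are Euclidean or the induced operator norms.

**Assumption 1 (Smoothness and Curvature).** For an integer $p\ge4$ and some $m\in(0,1]$:

(i) $J$ is $C^p$ on $\mathbb R^d\times[0,1]$, and $\|D^jJ\|\le1$ for $1\le j\le p$.

(ii) There is a continuous branch $\theta^\star:[0,1]\to\mathbb R^d$ on which $\nabla_\theta J=0$ and $\mathbf A:=-\nabla^2_{\theta\theta}J\succeq mI$.

If the derivatives in (i) are bounded, rescaling the rewards makes the bound one. This applies, for example, to log-linear policies with bounded features facing a mixture of two fixed opponents in a finite game. Part (ii) imposes the nondegeneracy condition of [1] uniformly over the interval.

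### B. Sensitivity-based Adaptation

On the branch, let $\mathbf H=-\mathbf A$ and $\mathbf M=\nabla^2_{\theta\kappa}J$. The policy sensitivity is $\mathbf S=d\theta^\star/d\kappa=-\mathbf H^{-1}\mathbf M$. A subscript $0$ denotes evaluation at the reference $\kappa_0$. Throughout, we consider only changes $\Delta$ with $\kappa_0+\Delta\in[0,1]$.

The predictor of order $k$ is the degree-$k$ Taylor polynomial $P_k(\Delta)$ of $\theta^\star$ at $\kappa_0$. Thus $P_0$ is direct transfer and $P_1(\Delta)=\theta_0+\Delta\mathbf S_0$. Define the branch return and the return losses by
$$v(\kappa)=J(\theta^\star(\kappa);\kappa),\qquad L_k(\Delta)=v(\kappa_0+\Delta)-J(P_k(\Delta);\kappa_0+\Delta).$$

We work in the ideal setting of [1, Sec. IV], where expectations and boundary values are exact. There, the depth-$\mathcal T$ estimates $\widehat{\mathbf H}$ and $\widehat{\mathbf M}$ are the corresponding derivatives of
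$$\mathbb E\Big[\sum_{t<\mathcal T}\gamma^tr_t+\gamma^{\mathcal T}V^{\theta_0,\kappa_0}_{\mathcal T}(s_{\mathcal T})\Big],$$
with the reference value function held fixed. The initialization of [1] is $\widehat P(\Delta)=\theta_0+\Delta\widehat{\mathbf S}$, where $\widehat{\mathbf S}=-\widehat{\mathbf H}^{-1}\widehat{\mathbf M}$.

**Assumption 2 (Truncation Error).** At every reference, $\|\widehat{\mathbf H}-\mathbf H\|\le\eta$ and $\|\widehat{\mathbf M}-\mathbf M\|\le\eta$.

For $\gamma<1$, [1, Theorem 1] supplies $\eta=B\gamma^{\mathcal T}$. The factor $B$ depends on $H$, $\gamma$, and uniform bounds on the rewards and on the derivatives of the policy and kernel.

### C. Problem of Interest

Within distance $m/2$ of $\theta^\star(\kappa)$, the policy Hessian lies between $-I$ and $-(m/2)I$. Exact gradient ascent with unit step therefore contracts toward $\theta^\star(\kappa)$ from every point of this ball.

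Define the **range** of a predictor $P$ at $\kappa_0$ as the supremum of all $h\le1$ such that
$$\|P(\Delta)-\theta^\star(\kappa_0+\Delta)\|\le m/2\quad\text{whenever }|\Delta|\le h.$$
The range is zero if there is no such $h$.

A predictor has **rank $K$** if its values lie in a linear subspace of dimension at most $K$. The subspace may depend on the game and the reference. A polynomial of degree $k$ has rank $k+1$. The definition also covers line searches along $\mathbf S_0$ and arbitrary linear combinations of $K$ stored parameter vectors.

A **depth-$\mathcal T$ rule** constructs a predictor measurably from the following data:

- $m$, $\eta$, $\gamma$, $\kappa_0$ and $\theta_0$;
- the policy class, the initial distribution and all transition kernels;
- the rewards of stages $t<\mathcal T$;
- the exact reference value functions $V_t^{\theta_0,\kappa_0}$.

Both $P_0$ and $\widehat P$ are such rules.

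**Problem 1 (Range of Adaptation).** Find the largest range that a depth-$\mathcal T$ rule of fixed rank can guarantee at most references, uniformly over games satisfying Assumptions 1 and 2.

**Remark 1 (Exceptional References).** Since $\|\mathbf S\|\le1/m$, both $P_0$ and $P_1$ always have range at least $m^2/4$. This order is sharp at the worst reference. For $\kappa\theta-\mu\theta^2/2-\theta^3/3$, take $\kappa_0=0$ and $\Delta=2\mu^2$. The optimum moves from $0$ to $\mu$, while $P_0=0$ and $P_1=2\mu$. A smooth cutoff and a constant rescaling give Assumption 1 with $m\asymp\mu$ and $m\le\mu$. Any better guarantee must therefore exclude some references. $\square$

## III. Method

We control the branch $\theta^\star$ through the scalar function $v$. The second derivative of $v$ bounds the speed of the branch, and the fourth derivative controls how much it bends.

### A. Decomposition of the Branch Return

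Let $x(\kappa)=(\theta^\star(\kappa),\kappa)$ and $X=x'=(\mathbf S,1)$. Set $u=v''+2$. Let $\mathrm{Rem}(\Delta)$ be $v(\kappa_0+\Delta)$ minus its cubic Taylor polynomial at $\kappa_0$.

**Lemma 1.** Under Assumption 1,
$$v''=\partial_\kappa^2J+\mathbf S^\top\mathbf A\mathbf S,\qquad v''''=D^4J[X,X,X,X]+3\,\mathbf S'^\top\mathbf A\mathbf S',\tag{1}$$
and $\|\mathbf A\mathbf S'\|\le\|X\|^2$. Consequently,
$$u\ge\max\{1,m\|X\|^2\},\qquad\int_0^1u\le4,\qquad u''\ge-u^2/m^2.\tag{2}$$
Moreover,
$$|L_1(\Delta)-\mathrm{Rem}(\Delta)|\le\tfrac1{24}\|X_0\|^4\Delta^4,\qquad\lim_{\Delta\to0}\frac{L_1(\Delta)}{\Delta^4}=\tfrac18\,\mathbf S_0'^\top\mathbf A_0\mathbf S_0'.\tag{3}$$

### B. From One-Sided to Two-Sided Bounds

The last inequality in (2) is one-sided. It yields two-sided control wherever the local average of $u$ is moderate.

**Lemma 2.** Let $\Lambda>0$ and $\ell=m/(13\sqrt\Lambda)$. Let $u>0$ be $C^2$ on $I=[\kappa_0-3\ell,\kappa_0+3\ell]$, with $u''\ge-u^2/m^2$ and $\int_Iu\le6\Lambda\ell$. Then
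$$|u'(\kappa_0)|\le\frac{52\Lambda}{\ell},\qquad\int_{\kappa_0-\ell}^{\kappa_0+\ell}|u''|\le\frac{120\Lambda}{\ell}.$$

Both lemmas are proved in the Appendix.

For integrable $f\ge0$ on $[0,1]$, let $f^*(\kappa)$ be the supremum of its averages over subintervals containing $\kappa$. We use the one-dimensional Hardy–Littlewood maximal inequality [13, Sec. 2.1]:
$$|\{f^*>\Lambda\}|\le\frac2\Lambda\int_0^1f.\tag{4}$$

## IV. Adaptation Error Analysis

### A. Return Loss

**Theorem 1 (Loss at Most References).** There is an absolute constant $C_1\ge1$ with the following property. Under Assumption 1, for every $\beta\in(0,1)$ there is a set $\mathcal G_\beta\subset[0,1]$ of measure at least $1-\beta$ such that, for all $\kappa_0\in\mathcal G_\beta$ and all $\Delta$,
$$\|X_0\|^2\le\frac{24}{\beta m},\qquad\|\theta^\star(\kappa_0+\Delta)-\theta_0\|^2\le\frac{24\Delta^2}{\beta m},\tag{5}$$
$$|L_1(\Delta)|\le\frac{C_1\Delta^4}{\beta^3m^2}.\tag{6}$$

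*Proof.* Put $\Lambda=24/\beta$ and $G=\{u^*\le\Lambda\}$. By (2) and (4), the complement of $G$ has measure at most $\beta/3$. For $\kappa_0\in G$, continuity gives $u(\kappa_0)\le\Lambda$. Then (5) follows from $\|X\|^2\le u/m$ and Cauchy–Schwarz. By (3) and (5), it remains to bound $\mathrm{Rem}$.

Suppose first that $\beta\le m$. At every point, $\|X\|^2\le2/m^2$ and $\mathbf S'^\top\mathbf A\mathbf S'\le\|X\|^4/m$. Hence (1) gives $|v''''|\le16m^{-5}\le16\beta^{-3}m^{-2}$, and we take $\mathcal G_\beta=G$.

Now suppose that $\beta>m$. Take $\ell$ as in Lemma 2 and set $G'=G\cap[3\ell,1-3\ell]$. This removes measure at most $6\ell\le\beta/3$, and Lemma 2 applies at every point of $G'$.

Let $\Omega$ be the open $\ell/2$-neighborhood of $G'$. A maximal $\ell/2$-separated subset of $G'$ has at most $2/\ell$ points, and their $\ell$-neighborhoods cover $\Omega$. Therefore $\int_\Omega|u''|\le240\Lambda/\ell^2$. Define
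$$b=\frac{1440\Lambda}{\beta\ell^2}=O(\beta^{-3}m^{-2}),\qquad\mathcal G_\beta=G'\cap\{(\mathbf 1_\Omega|u''|)^*\le b\}.$$
By (4), this removes measure at most $\beta/3$ more.

Fix $\kappa_0\in\mathcal G_\beta$. If $|\Delta|<\ell/2$, the interval between $\kappa_0$ and $\kappa_0+\Delta$ lies in $\Omega$. Since $v''''=u''$, the integral form of the remainder gives $|\mathrm{Rem}(\Delta)|\le b\Delta^4/6$.

If $|\Delta|\ge\ell/2$, write
$$\mathrm{Rem}(\Delta)=\int_0^\Delta(\Delta-t)\big[u(\kappa_0+t)-u(\kappa_0)-tu'(\kappa_0)\big]\,dt.$$
Using $u^*(\kappa_0)\le\Lambda$ and Lemma 2, we obtain
$$|\mathrm{Rem}(\Delta)|\le\tfrac32\Lambda\Delta^2+\frac{9\Lambda|\Delta|^3}{\ell}\le\frac{24\Lambda\Delta^4}{\ell^2}\le b\Delta^4.\qquad\blacksquare$$

By (5), direct transfer has range at least $\sqrt\beta\,m^{3/2}/10$ on $\mathcal G_\beta$.

### B. Parameter Error

For $\|e\|\le m/2$, Taylor's theorem gives
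$$v(\kappa)-J(\theta^\star(\kappa)+e;\kappa)\ge\tfrac m2\|e\|^2-\tfrac16\|e\|^3\ge\tfrac m3\|e\|^2.$$
The right side equals $m^3/12$ when $\|e\|=m/2$. The error of $P_1$ is continuous and starts at zero, so
$$L_1<m^3/12\text{ between }0\text{ and }\Delta\quad\Longrightarrow\quad\|P_1(\Delta)-\theta^\star(\kappa_0+\Delta)\|<m/2.\tag{7}$$

**Theorem 2 (Range at Most References).** Fix $\beta\in(0,1)$ and $k\ge1$, and let Assumption 1 hold with $p\ge\max\{4,k+2\}$. There are $c,C>0$, depending only on $\beta$ and $k$, and a set of references of measure at least $1-\beta$ on which, for $|\Delta|\le cm^{5/4}$,
$$\|P_k(\Delta)-\theta^\star(\kappa_0+\Delta)\|\le Cm\Big(\frac{|\Delta|}{m^{5/4}}\Big)^{k+1}.\tag{8}$$
If Assumption 2 holds with $\eta\le m/2$, then also
$$\|\widehat P(\Delta)-\theta^\star(\kappa_0+\Delta)\|\le C\,\frac{\Delta^2+\eta|\Delta|}{m^{3/2}}.\tag{9}$$

*Proof.* Take $\kappa_0\in\mathcal G_{\beta/2}\cap[\beta/4,1-\beta/4]$. Let $h=c_0m^{5/4}$ and $Z=hX_0$. By Theorem 1, we can choose $c_0=c_0(\beta)\le\beta/4$ so that
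$$\|Z\|\le m^{3/4},\qquad|L_1(\Delta)|\le\tfrac1{16}m^3(\Delta/h)^4.\tag{10}$$
By (7), $P_1$ is within $m/2$ of the branch for $|\Delta|\le h$.

Set $W=m^{3/2}\mathbf A_0^{-1/2}$, so that $\|W\|\le m$. For $y\in\mathbb R^d$ and $|t|\le1$, define
$$\Phi(y,t)=m^{-3}J\big(x_0+tZ+(Wy,0)\big).$$
We bound all derivatives of $\Phi$ that involve $y$. For $i\ge1$ and $i+j\le p$,
$$\|\partial_y^i\partial_t^j\Phi\|\le m^{i+3j/4-3}.$$
This is at most one if $i+j\ge4$ or $(i,j)=(3,0)$.

Five derivatives remain, and we evaluate them at the origin. Stationarity and the definition of $\mathbf S$ give
$$\partial_y\Phi=0,\qquad\partial_t\partial_y\Phi=0,\qquad\partial_y^2\Phi=-I.$$
Identity (16) of the Appendix gives $\partial_t^2\partial_y\Phi=m^{-3}h^2W\mathbf A_0\mathbf S_0'$. Its squared norm is $m^{-3}h^4\,\mathbf S_0'^\top\mathbf A_0\mathbf S_0'$, which is at most $1/2$ by (3) and (10).

The last derivative is $Y=\partial_t\partial_y^2\Phi(0,0)$. Since $P_1(\pm h)$ is within $m/2$ of the branch, $\partial_y^2\Phi(0,\pm1)\preceq0$. These two matrices differ from $-I\pm Y$ by at most $1/2$ in norm. Hence $\|Y\|\le3/2$.

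By Taylor's theorem, all these derivatives are bounded by absolute constants on $\{\|y\|\le1,|t|\le1\}$. In particular, $\partial_y^2\Phi\preceq-I/2$ on a neighborhood of the origin of absolute size. The rescaled error
$$y(t)=W^{-1}\big[\theta^\star(\kappa_0+ht)-P_1(ht)\big]$$
satisfies $y(0)=0$ and $\partial_y\Phi(y(t),t)=0$. Differentiating this equation bounds $y'$ while $(y(t),t)$ is in that neighborhood. The curve therefore stays there for $|t|\le c'$, with $c'$ absolute.

Repeated differentiation now gives $\|y^{(k+1)}(t)\|\le C_k$ for $|t|\le c'$. Thus $\|(\theta^\star)^{(k+1)}\|\le C_kmh^{-k-1}$ within $c'h$ of $\kappa_0$, which proves (8).

Finally, as in [1, Corollary 1],
$$\widehat{\mathbf S}-\mathbf S=-\widehat{\mathbf H}^{-1}\big[(\widehat{\mathbf M}-\mathbf M)+(\widehat{\mathbf H}-\mathbf H)\mathbf S\big].$$
Its norm is at most $2\eta(1+\|\mathbf S_0\|)/m\le C\eta m^{-3/2}$, by (5). Combining this with (8) for $k=1$ gives (9). $\blacksquare$

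If the references can be chosen, no target environment needs to be excluded.

**Corollary 1 (Covering All Behaviors).** Under Assumption 1, let $0<\varepsilon\le1$. Then $[0,1]$ can be divided into $O(m^{-1/2}\varepsilon^{-1/4})$ intervals, each containing a reference from which $|L_1|\le\varepsilon$ throughout the interval. In particular, $O(m^{-5/4})$ references with exact sensitivities initialize every target within $m/2$ of the branch.

*Proof.* Repeatedly bisect every interval that contains no such reference. Put $h_0=(\varepsilon m^2/C_1)^{1/4}$. By (6), a bisected interval of length $h<h_0$ misses $\mathcal G_\beta$ for $\beta=(h/h_0)^{4/3}$. There are therefore at most $\beta/h=h^{1/3}h_0^{-4/3}$ of them. For $h\ge h_0$ there are at most $1/h$. Summing over dyadic $h$ gives $O(1/h_0)$ bisections. For the last claim, take $\varepsilon=m^3/16$ and use (7). $\blacksquare$

## V. Lower-Bound Examples

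As in the experiments of [1], our opponent mixes two fixed policies. It plays $a_{\mathsf O}=1$ with probability $\kappa$ and $a_{\mathsf O}=0$ otherwise. The state records the stage and the opponent's last action. The learner's action consists of four independent signs $a_1,\dots,a_4$. Their means are smooth functions of $\theta$ with values in $[-1/2,1/2]$. Unspecified means and rewards are zero.

If $a_1,a_2$ have means $F(\theta),G(\theta)$ at stage $0$, the reward $r_0=a_1+a_{\mathsf O}a_2$ has expectation $F+\kappa G$. This realizes any sufficiently small smooth function that is affine in $\kappa$, with no truncation error at any depth. In the games below, the reward and derivative constants of [1, Assumption 2] are absolute.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,9]$ and zero on $[16,\infty)$.

### A. Higher-Order Sensitivities

**Theorem 3 (Order Barrier).** Fix $p\ge4$. There are $c,C>0$, depending only on $p$, such that for every sufficiently small $m$ some game with $d\le Cm^{-1/4}$ satisfies Assumption 1, has zero truncation error, and has the following properties.

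(i) Let $1\le K\le cm^{-1/4}$. For every $K$-dimensional subspace and every interval $I\subset[0,1]$ of length $CKm^{5/4}$, the branch is farther than $m/2$ from the subspace somewhere on $I$.

(ii) For every polynomial $P$ of degree at most $k$ and every interval $I\subset[0,1]$ with $|I|\le m^{5/4}$,
$$\max_I\|P-\theta^\star\|\ge c_{p,k}\,m\big(|I|/m^{5/4}\big)^{k+1},$$
where $c_{p,k}>0$ depends only on $p$ and $k$.

(iii) At every reference, $\|\theta^\star(\kappa_0+\Delta)-\theta_0\|\ge c|\Delta|/\sqrt m$ for $|\Delta|\le m$, and $L_1(\Delta)\ge c\Delta^4/m^2$ for $|\Delta|\le\sqrt m/3$.

*Proof.* The construction has two chains. The first doubles a frequency repeatedly and ends in a fast circle of radius about $\sqrt m$. The second generates about $m^{-1/4}$ harmonics of that circle.

*Construction.* For an integer $n\ge1$, set
$$\lambda=(2/3)^n,\quad\mu=\lambda^2,\quad\omega=(9/8)^n,\quad N=\lfloor\lambda^{-1/2}\rfloor,\quad\alpha=\tfrac1{2000},\quad\zeta=\frac{\alpha\mu}{\sqrt N}.$$
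Then $2^n\omega=1/\mu$ and $(4/3)^n\omega=1/\lambda$. The parameter is
$$\theta=(q,w_0,\dots,w_n,z_1,\dots,z_N)\in\mathbb R\times\mathbb C^{n+1}\times\mathbb C^N,$$
regarded as a real vector. Let $z_0=\zeta$ be a constant. Define the residuals
$$e_{-1}=q/\omega-\kappa,\qquad e_0=w_0-\mathrm e^{\mathrm iq},\qquad e_j=\tfrac32(\tfrac23)^{j-1}w_j-w_{j-1}^2\quad(1\le j\le n),$$
$$f_l=z_l-\frac{w_n}{\lambda}z_{l-1}\quad(1\le l\le N),\qquad g_1=|w_n|^2-\lambda^2,\qquad g_2=\sum_{l=0}^{N-1}\big(|z_l|^2-\zeta^2\big).$$
Put
$$J_1=\kappa^2-\|e\|^2,\qquad J_2=-\lambda\|f\|^2+g_1g_2/\lambda .$$
The sum $J_1+J_2$ is affine in $\kappa$. Every residual vanishes on the curve
$$q=\omega\kappa,\qquad w_j=(2/3)^j\mathrm e^{\mathrm i2^j\omega\kappa},\qquad z_l=\zeta\,\mathrm e^{\mathrm il\kappa/\mu}.\tag{11}$$
This curve is therefore a stationary branch.

*Smoothness.* The product $g_1g_2/\lambda$ cancels the large quartic term of $-\lambda\|f\|^2$. Indeed,
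$$J_2=\sum_{l=1}^N\Big[2\operatorname{Re}(\bar z_lw_nz_{l-1})-\lambda|z_l|^2-\lambda|z_{l-1}|^2\Big]-\alpha^2\lambda^3g_1.\tag{12}$$
This is a cubic polynomial, and Cauchy–Schwarz bounds its multilinear forms independently of $n$. The quadratic map $w\mapsto(w_j^2)_j$ also has norm at most one.

Let $\xi=(q/\omega,w,z)$. It follows that
$$J=c_*\,\chi(\|\xi\|^2)\,(J_1+J_2)$$
satisfies Assumption 1(i) and is realized by a game as above, provided that $c_*=c_*(p)\le1/5$ is small enough. On (11) we have $\|\xi\|^2<3$, so the cutoff is inactive near the branch.

*Curvature.* Let dots denote first variations in a direction $\dot\theta$, at a point of (11) with $\kappa$ fixed. Then
$$|\dot q|=\omega|\dot e_{-1}|,\qquad|\dot w_0|\le|\dot q|+|\dot e_0|,\qquad|\dot w_j|\le\tfrac43|\dot w_{j-1}|+(\tfrac32)^j|\dot e_j|.$$
Since $\sum_{i=0}^n(9/8)^i\le9\omega$, iteration gives
$$|\dot w_j|\le10\,\omega(4/3)^j\|\dot e\|=10(3/4)^{n-j}\|\dot e\|/\lambda.$$
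Hence $\mu(\dot q^2+\|\dot w\|^2)\le230\|\dot e\|^2$.

In the second chain, $\dot z_0=0$ and $|\dot z_l|\le|\dot z_{l-1}|+|\dot f_l|+\zeta|\dot w_n|/\lambda$. Thus
$$\|\dot z\|\le N\|\dot f\|+N\alpha\lambda|\dot w_n|\le\lambda^{-1/2}\|\dot f\|+|\dot w_n|,$$
and so $\mu\|\dot z\|^2\le2\lambda\|\dot f\|^2+200\|\dot e\|^2$. Together, these estimates give
$$\mu\|\dot\theta\|^2\le215\big(2\|\dot e\|^2+2\lambda\|\dot f\|^2\big).$$

Also, $|\dot g_1|\le2\lambda|\dot w_n|$ and $|\dot g_2|\le2\alpha\mu\|\dot z\|$. Therefore
$$\frac{\dot\theta^\top\mathbf A\dot\theta}{c_*}=2\|\dot e\|^2+2\lambda\|\dot f\|^2-\frac{2\dot g_1\dot g_2}{\lambda}\ge\Big(\frac1{215}-4\alpha\Big)\mu\|\dot\theta\|^2\ge\frac{\mu}{400}\|\dot\theta\|^2.$$
Choose the largest $n$ with $c_*\mu/400\ge m$. Assumption 1(ii) then holds, and
$$\mu\asymp m,\qquad\alpha\mu\ge m,\qquad N\asymp m^{-1/4},\qquad d=2n+2N+3=O(m^{-1/4}).$$

*Proof of (i).* Suppose that $2K\le N$. Take $2K$ values of $\kappa$ in $I$ with consecutive spacing $2\pi\mu/N\asymp m^{5/4}$. By (11) and discrete Fourier orthogonality, the corresponding vectors $z(\kappa)$ are orthogonal and have norm $\alpha\mu$.

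The $z$-coordinates of the given subspace form a real subspace of dimension at most $K$. The squared norms of the projections of our vectors onto it sum to at most $K\alpha^2\mu^2$. One of the $2K$ vectors is therefore at distance at least $\alpha\mu/\sqrt2>m/2$ from it.

*Proof of (ii).* The finite difference of order $k+1$ with step $\tau=|I|/(k+1)$ annihilates $P$. Applied to $z_l$, it has modulus $\zeta\,|2\sin(l\tau/(2\mu))|^{k+1}$. The absolute values of its coefficients sum to $2^{k+1}$, and $N\tau/\mu\le1$. Keeping only the indices $l\ge N/2$ gives
$$\max_I\|P-\theta^\star\|\ge\frac{\alpha\mu}{\sqrt2}\Big(\frac{N\tau}{2\pi\mu}\Big)^{k+1}.$$

*Proof of (iii).* The coordinate $w_n$ moves by $2\lambda|\sin(\Delta/(2\mu))|$, which gives the first bound.

For the second, (11) gives $\|\mathbf S\|^2\le5/\mu$. The cutoff is therefore inactive at $P_1(\Delta)$ when $|\Delta|\le\sqrt m/3$. Along the tangent line, every residual is $O(\Delta^2)$, so $J_2=O(\Delta^4)$. Since (12) is cubic, $J_2$ vanishes identically on that line. Also, $e_n=-\Delta^2(w_{n-1}')^2$ there. Hence
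$$L_1(\Delta)\ge c_*|e_n|^2=c_*(3/4)^4\Delta^4/\mu^2.\qquad\blacksquare$$

Part (i) bounds the range of every rank-$K$ predictor, even one that knows the entire game. Part (ii) matches (8) for every order $k\ge1$. Higher orders thus improve the accuracy at changes much smaller than $m^{5/4}$, but they extend the guaranteed range only by a constant factor. Parts (i) and (iii) also show that the powers of $m$ in Theorem 1 are sharp, as are both counts in Corollary 1 for small $m$ and $\varepsilon$.

### B. Propagation Depth

**Theorem 4 (Depth Barrier).** Fix $p\ge4$ and let $m$ be sufficiently small. Let $\mathcal T\ge1$, $\gamma\in(0,1]$ and $m^{5/4}\le\eta\le\gamma^{\mathcal T}$. For every depth-$\mathcal T$ rule, of any rank, there is a game with $d=3$ and $H=\mathcal T+1$ that satisfies Assumptions 1 and 2 and in which the range is at most
$$C\max\{m^{3/2},\,m^{5/2}/\eta\}$$
on a set of references of measure at least $1/2$. The constant $C$ depends only on $p$.

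*Proof.* Let $\theta=(q,y)\in\mathbb R\times\mathbb C$. For a small constant $c_*=c_*(p)$, put
$$\mu=\frac{3m}{2c_*},\qquad\varrho=\min\{1,\eta/\mu\},\qquad\chi_\theta=\chi(\mu q^2+|y|^2).$$
The game has a hidden direction $\sigma\in\{\pm1\}$ and a hidden phase $\varphi\in[0,2\pi)$. Its return is
$$J=c_*\chi_\theta\big(2\kappa\sqrt\mu\,q-\mu q^2-\mu|y|^2\big)+2c_*\chi_\theta\,\mu\varrho\operatorname{Re}\big(\bar y\,\mathrm e^{\mathrm i(\sigma q+\varphi)}\big).\tag{13}$$

We realize the first term at stage $0$. At stage $\mathcal T$, the four signs have means $c_*\chi_\theta$ times
$$\operatorname{Re}y\cos q,\quad\operatorname{Re}y\sin q,\quad\operatorname{Im}y\cos q,\quad\operatorname{Im}y\sin q.$$
The second term of (13) is then realized by a reward linear in these signs, with coefficients of absolute value at most $2\mu\varrho\gamma^{-\mathcal T}\le2$. Only this reward depends on $(\sigma,\varphi)$.

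For small $c_*$, Assumption 1(i) holds. The boundary value is the same in every state, so truncation omits exactly the derivatives of the second term. These are $O(c_*\mu\varrho)$, and hence at most $\eta$. Thus Assumption 2 holds.

Where the cutoff is inactive,
$$J/c_*=\kappa^2+\mu\varrho^2-(\sqrt\mu\,q-\kappa)^2-\mu\big|y-\varrho\,\mathrm e^{\mathrm i(\sigma q+\varphi)}\big|^2.\tag{14}$$
The branch is $q=\kappa/\sqrt\mu$, $y=\varrho\,\mathrm e^{\mathrm i(\sigma q+\varphi)}$. Let $\dot f$ be the variation of the last residual in (14). Then $|\dot y|\le|\dot f|+|\dot q|$, so
$$\dot\theta^\top\mathbf A\dot\theta=2c_*\mu(\dot q^2+|\dot f|^2)\ge\tfrac23c_*\mu\|\dot\theta\|^2=m\|\dot\theta\|^2.$$

Draw $\sigma$ and $\varphi$ independently and uniformly, and fix $\kappa_0$. The boundary value is the constant $2c_*\mu\varrho^2\gamma^{-\mathcal T}$. The rule's input therefore depends on $(\sigma,\varphi)$ only through $\sigma\kappa_0/\sqrt\mu+\varphi$ modulo $2\pi$. This angle is independent of $\sigma$.

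Take $|\Delta|=m\sqrt\mu/\varrho$, directed toward the farther endpoint of $[0,1]$. For small $m$ we have $\varrho\ge m$, so $|\Delta|\le\sqrt\mu\le1/2$. Given the input, the two equally likely targets are separated by
$$2\varrho\,|\sin(\Delta/\sqrt\mu)|\ge4m/\pi>m.$$
The rule thus misses by more than $m/2$ with probability at least $1/2$. By Fubini's theorem, some fixed $(\sigma,\varphi)$ causes a miss on a set of references of measure at least $1/2$. Finally, $m\sqrt\mu/\varrho\asymp\max\{m^{3/2},m^{5/2}/\eta\}$. $\blacksquare$

**Corollary 2 (Optimal Range).** Fix $p\ge4$, $K\ge2$ and $\beta\in(0,1/2)$. Let $\mathcal T\ge1$, let $0<\eta\le\gamma^{\mathcal T}$, and let $m$ be sufficiently small. Let $h^\star$ be the supremum of the ranges that a depth-$\mathcal T$ rule of rank $K$ can guarantee on a set of references of measure at least $1-\beta$, in every game satisfying Assumptions 1 and 2. Then
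$$h^\star\asymp\begin{cases}m^{3/2},&\eta\ge m,\\ m^{5/2}/\eta,&m^{5/4}\le\eta\le m,\\ m^{5/4},&\eta\le m^{5/4},\end{cases}\tag{15}$$
with constants depending only on $p$, $K$ and $\beta$.

*Proof.* If $\eta\le m/2$, the initialization $\widehat P$ attains this order by (9). Otherwise, direct transfer attains it by (5). The matching bounds are Theorem 3(i) and Theorem 4. $\blacksquare$

With the bound $\eta=B\gamma^{\mathcal T}$ from [1], any depth of at least $\log(Bm^{-5/4})/\log(1/\gamma)$ gives the best order in (15).

**Remark 2 (Four Derivatives Are Needed).** Replace the second term of (13) by
$$2c_*\mu^2\chi(|y|^2/\mu^2)\operatorname{Re}\big(\bar y\,\mathrm e^{\mathrm iq/\mu}\big),$$
paid at stage $0$. This is $\mu^3$ times a fixed function of $\theta/\mu$ with bounded derivatives, so its first three derivatives are bounded independently of $\mu$. The same curvature calculation applies, and the branch has $y=\mu\,\mathrm e^{\mathrm i\kappa/\mu^{3/2}}$. A finite difference with step $\pi\mu^{3/2}$ shows that every degree-$k$ polynomial errs by at least $\mu>m/2$ on every interval of length $(k+1)\pi\mu^{3/2}$. With only three bounded derivatives, no fixed polynomial order improves on the exponent $3/2$. $\square$

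## VI. Conclusion

Under Assumption 1, first-order sensitivity extends the guaranteed range at most references from order $m^{3/2}$ to order $m^{5/4}$. No fixed higher order extends it by more than a constant factor. In the ideal setting, the initialization of [1] is optimal up to constants among depth-$\mathcal T$ rules of fixed rank, provided that it is replaced by direct transfer when $\eta>m/2$.

*Limitations:* The behavioral parameter is scalar, and the dependence on the horizon is absorbed into the normalization of $J$. The examples use specially designed smooth policy parameterizations. The dimension in Theorem 3 grows as $m\to0$, and its branch is only claimed to be locally optimal. Better ranges may hold in fixed dimension or for restricted policy classes. Missing the ball of radius $m/2$ removes the convergence guarantee but need not make fine-tuning fail. Theorem 4 does not cover estimators that observe sampled rewards from stage $\mathcal T$ onward.

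## Appendix

### Proof of Lemma 1

The implicit function theorem gives $\theta^\star\in C^3$. Since $v'=\partial_\kappa J(x)$, we have $v\in C^4$ and $|v'|\le1$.

For every fixed $e\in\mathbb R^d$, we have $DJ[(e,0)]=0$ along the branch. Differentiating once and twice gives
$$D^2J[X,(e,0)]=0,\qquad D^3J[X,X,(e,0)]=e^\top\mathbf A\mathbf S'.\tag{16}$$
The second identity implies $\|\mathbf A\mathbf S'\|\le\|X\|^2$.

Since $X'=(\mathbf S',0)$, the terms $DJ[X']$ and $D^2J[X,X']$ vanish. Hence
$$v'=DJ[X],\qquad v''=D^2J[X,X],\qquad v'''=D^3J[X,X,X],\tag{17}$$
$$v''''=D^4J[X,X,X,X]+3D^3J[X,X,X'].$$
Together with (16) and $\mathbf M=\mathbf A\mathbf S$, these give (1).

It follows that $u\ge1+m\|\mathbf S\|^2\ge m\|X\|^2$ and $\int_0^1u=v'(1)-v'(0)+2\le4$. Since $\mathbf A\succeq0$, we also have $u''\ge-\|X\|^4\ge-u^2/m^2$. This proves (2).

By (17), the functions $v(\kappa_0+\Delta)$ and $J(x_0+\Delta X_0)$ have the same cubic Taylor polynomial. The fourth derivative of the latter is bounded by $\|X_0\|^4$. At $\Delta=0$, the two fourth derivatives differ by $3\,\mathbf S_0'^\top\mathbf A_0\mathbf S_0'$. This proves (3). $\blacksquare$

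### Proof of Lemma 2

Let $\delta(t)=3\ell-|t-\kappa_0|$, and let $t_1$ maximize $\delta^2u$ on $I$. Put $U=u(t_1)$ and $\delta_1=\delta(t_1)>0$. For $|t-t_1|\le\delta_1/2$, maximality gives $u(t)\le4U$, and therefore $u''(t)\ge-16U^2/m^2$.

Set $\tau=\min\{\delta_1/2,\,m/(4\sqrt U)\}$. Integrating the Taylor lower bound symmetrically about $t_1$ gives
$$6\Lambda\ell\ge\int_{t_1-\tau}^{t_1+\tau}u\ge2\tau U-\frac{16U^2\tau^3}{3m^2}\ge\tau U.$$
Since $\tau\le3\ell/2$, we obtain $\tau^2U\le9\Lambda\ell^2=9m^2/169<m^2/16$. Thus $\tau=\delta_1/2$, and $\delta_1^2U\le36\Lambda\ell^2$.

For $|t-\kappa_0|\le2\ell$, it follows that $u\le36\Lambda$ and
$$u''\ge-(36\Lambda)^2/m^2\ge-8\Lambda/\ell^2.$$
On this interval, $\tilde u(t)=u(t)+4\Lambda(t-\kappa_0)^2/\ell^2$ is convex and takes values in $[0,52\Lambda]$. Hence $|\tilde u'|\le52\Lambda/\ell$ for $|t-\kappa_0|\le\ell$. The first claim follows from $u'(\kappa_0)=\tilde u'(\kappa_0)$. The second follows by integrating $|u''|\le\tilde u''+8\Lambda/\ell^2$. $\blacksquare$
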